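# Exchange pulses optimal against rare errors in Gaussian $1/f^\alpha$ noise: the exponential voltage response to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exchange between spin qubits depends exponentially on voltage, so a brief charge fluctuation can produce a large gate error. The pulse that minimizes the linearized error in $1/f^\alpha$ noise is a beta distribution with parameter $1-\alpha/2$, which is singular at both ends. We ask whether it also makes large errors least likely. We treat one nonnegative pulse of fixed duration in Gaussian noise, with the auto-correlation in its short-pulse form, and we do not expand the exponential. For $1\le\alpha<2$, the beta pulse uniquely maximizes the weak-noise exponent of the failure probability at all tolerances up to an explicit threshold. The proof uses a sharp entropy inequality that interpolates between those of Lebedev–Milin and Pinsker. For $1<\alpha<2$ we also obtain near-optimality at finite noise strength. For $\alpha=1$ we minimize the weak-noise exponents of the high moments of the gate angle, and find that the optimal beta parameter moves from $1/2$ to $1$ as the order grows. For $\alpha<1$ and large noise bandwidth, the square pulse has the asymptotically best failure exponent, and the beta pulse reaches only the fraction $(1-\alpha/2)^2$ of it.

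---

*Introduction.—*Two-qubit gates in quantum dots are driven by raising the exchange interaction with a voltage pulse [1]. Charge noise adds to this voltage and typically has a $1/f^\alpha$ spectrum [2]. Since exchange grows exponentially with voltage, the gate angle is a weighted integral of the exponential of a strongly correlated process. Its typical fluctuations are almost linear in the noise. Its rare fluctuations need not be, because a short excursion of the voltage can dominate the integral.

Gate design for colored noise usually minimizes the mean infidelity at second order [3,4]. Nonperturbative guarantees exist for norm-bounded disturbances [5], but they do not select a pulse for a given spectrum. Khromets and Baugh [6] solved the second-order problem for the $\mathrm{SWAP}^k$ gate and found a symmetric beta distribution. They bound the tails of the error only by Markov's inequality. In probability theory, the exponential of Gaussian $1/f$ noise is known as multiplicative chaos. The law of its integral against a given beta weight was predicted in Refs. [7,8] and proved by Remy and Zhu [9]. We know of no work that optimizes the tails over the weight.

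In this Letter, we ask which pulse makes a large gate error least likely. The singular ends of the beta pulse average slow noise well, but they also expose the gate to short bursts. We show that the balance between these effects changes at $\alpha=1$. The main new ingredients are a sharp inequality between variance and relative entropy for $1<\alpha<2$, and an exact solution of the minimax problem between pulse and noise at $\alpha=1$.

*Exchange gate error.—*We use the control model of Ref. [6]. The Hamiltonian is $\frac14J(t)\,\vec\sigma_1\cdot\vec\sigma_2$, with $J\propto e^{\varkappa V}$. The intended pulse is $J=\pi k\hbar S(\tau)/T$, where $k>0$ and $\tau=t/T$. We allow the shape $S$ to be any probability measure on $[0,1]$. Voltage noise $\widetilde v$ changes the number of swaps from $k$ to $kK$, where

$$K=\int_0^1e^{\varkappa\widetilde v(T\tau)}\,dS(\tau).\tag{1}$$

The trace infidelity is exactly

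$$\mathscr F=1-\sqrt{1-\tfrac34\sin^2\!\big[\pi k(K-1)/2\big]}.$$

We say that the gate *fails at tolerance* $x>0$ if $|\ln K|>x$, and denote the probability of failure by $\mathcal P_S(x)$. The symmetric beta pulses are

$$dS_u=\frac{[\tau(1-\tau)]^{u-1}}{B(u,u)}\,d\tau .$$

Thus $S_1$ is the square pulse, and $\mu=S_{1-\alpha/2}$ is the pulse of Ref. [6].

*Stationary noise.—*We take the noise to be Gaussian, as appropriate for many weak fluctuators. Write $\varkappa\widetilde v(T\tau)=\sqrt\varepsilon X(\tau)$, where $X$ is centered and has auto-correlation $r(|\tau-\tau'|)$. For $1\le\alpha<2$ and $s=\alpha-1$, we adopt the short-pulse kernel of Ref. [6]:

$$r(\tau)=\begin{cases}c+(1-\tau^s)/s,&0<s<1,\\ c-\ln\tau,&s=0.\end{cases}\tag{2}$$

In terms of the spectral level $P_0$ and $\theta=2\pi f_{\min}T\ll1$,

$$\varepsilon=4P_0\varkappa^2\sin\tfrac{\pi\alpha}2\,\Gamma(1-s)(2\pi T)^s,\qquad c=\frac1s\left[\frac{\theta^{-s}}{\Gamma(1-s)}-1\right].$$

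At $s=0$, $c=-\ln\theta-C$, with $C$ Euler's constant. Our results hold for any $c>0$.

For a measure $\nu$, let $\hat r\nu(\tau)=\int r(|\tau-\tau'|)\,d\nu(\tau')$ and $\mathcal E(\nu)=\int\hat r\nu\,d\nu$. The linearized variance of $K$ is $\varepsilon\mathcal E(S)$. A classical identity [10] states that for all $\tau\in[0,1]$,

$$\int_0^1|\tau-\tau'|^s\,d\mu(\tau')=m,\qquad m=\frac{\pi}{\sin\frac{\pi\alpha}2\,B\!\left(1-\frac\alpha2,1-\frac\alpha2\right)}.\tag{3}$$

Hence $\hat r\mu$ is the constant $L=c+(1-m)/s$. In the limit $s\to0$ we have $m=1$ and $L=c+\ln4$. For every probability measure $\nu$,

$$\mathcal E(\nu)-L=\mathcal E(\nu-\mu)\ge0.\tag{4}$$

Equality requires $\nu=\mu$, since on measures of zero total mass $\mathcal E$ has the positive spectral weight $|f|^{-\alpha}$. This is the second-order optimality found in Ref. [6].

*Minimization problem.—*We measure rare errors by two exponents,

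$$I_S(x)=-\lim_{\varepsilon\to0}\varepsilon\ln\mathcal P_S(x),\qquad G_S(p)=\lim_{\varepsilon\to0}\frac\varepsilon p\ln\big\langle K^{p/\varepsilon}\big\rangle.\tag{5}$$

Here $x,p>0$ are fixed, so the fluctuations that matter are of order one and the exponential cannot be expanded. A good pulse has large $I_S$ and small $G_S$.

For $\alpha=1$, the kernel (2) is singular. We then retain the high-frequency cutoff of Ref. [6] by using $r(\tau)-E_1(N\tau)$, where $E_1$ is the exponential integral and $N=2\pi f_{\max}T$. The limit $N\to\infty$ is taken after those in Eq. (5).

Let $H(\nu|S)=\int\ln(d\nu/dS)\,d\nu$ be the relative entropy. We claim that

$$I_S(x)=\inf_\nu\frac{[x+H(\nu|S)]^2}{2\mathcal E(\nu)},\qquad G_S(p)=\sup_\nu\left[\frac p2\mathcal E(\nu)-H(\nu|S)\right],\tag{6}$$

where $\nu$ runs over probability measures with $H(\nu|S)<\infty$.

To see this, suppose first that $X$ has continuous paths. Then $\sqrt\varepsilon X$ obeys a large deviation principle in $C[0,1]$ with rate $\frac12\|h\|^2$, where $\|h\|$ is the Cameron–Martin norm [11]. The functional $\Phi(h)=\ln\int e^h dS$ is Lipschitz and convex, and $\Phi(0)=0$. Therefore $\Phi(-h)\ge-\Phi(h)$, and $\Phi(th)\ge t\Phi(h)$ for $t>1$. It follows that the sets $\{|\Phi|\ge x\}$ and $\{\Phi>x\}$ have the same infimum of the rate, and this infimum is $I_S(x)$. Varadhan's lemma gives $G_S(p)=\sup_h[\Phi(h)-\|h\|^2/2p]$. Equation (6) now follows from

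$$\Phi(h)=\sup_\nu\left[\int h\,d\nu-H(\nu|S)\right],\qquad\sup_{\|h\|\le1}\int h\,d\nu=\sqrt{\mathcal E(\nu)}.\tag{7}$$

For $\alpha=1$ the regularized kernels increase to $r$, and Eq. (6) passes to the limit by monotone convergence.

The exponent $I_S$ also describes the tail of the infidelity. Let $\mathscr F_\delta$ be the infidelity caused by an error $\delta\in(0,1)$ in the number of swaps, and put $x=\ln(1+\delta/k)$. The event $\mathscr F>\mathscr F_\delta$ implies $|\ln K|>x$, and it occurs whenever $\ln K$ lies slightly above $x$. Its exponent is therefore $I_S(x)$.

*Entropy inequality.—*In Eq. (6), $\nu$ is the normalized shape of the pulse after distortion by the noise. Concentrating $\nu$ raises its variance $\mathcal E$ and costs entropy. Our first result gives the best possible bound on this gain.

**Result 1.** *For the kernel (2) with $1\le\alpha<2$, every probability measure $\nu$ on $[0,1]$ satisfies*

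$$\mathcal E(\nu)-L\le2m\,H(\nu|\mu).\tag{8}$$

*The constant $2m$ cannot be reduced.*

At $\alpha=1$, this is the dual form of the known Lebedev–Milin inequality for even functions on the circle [12]. As $\alpha\to2$, $\mu$ collapses onto the two endpoints, $m\to1/2$, and Eq. (8) turns into Pinsker's inequality for a fair coin. We prove the intermediate cases in Appendix A. The case $\alpha=1$ is recovered in Appendix B.

For sharpness, let $\phi\propto2\tau-1$ satisfy $\int\phi^2d\mu=1$. Appendix A shows that $\hat r(\phi\mu)=m\phi$. The measure $\nu=(1+t\phi)\mu$ then has

$$\mathcal E(\nu)=L+mt^2,\qquad H(\nu|\mu)=\tfrac12t^2+O(t^3).\tag{9}$$

*Optimal shapes.—*Define the threshold $x_*=L/m$.

**Result 2.** *Consider Gaussian noise with the kernel (2) and $1\le\alpha<2$.*

*(a) Every pulse has $I_S(x)\le x^2/2L$. Equality holds if and only if $S=\mu$ and $x\le x_*$.*

*(b) Every pulse has $G_S(p)\ge pL/2$. Equality holds if and only if $S=\mu$ and $p\le1/m$.*

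*(c) Let $\alpha>1$ and $\sigma=\sqrt{\varepsilon L}$. At any noise strength and tolerance with $x+\sigma<x_*$,*

$$\mathcal P_\mu(x)\le\exp\left[\frac{x+\sigma}{2(\alpha-1)(x_*-x-\sigma)}\right]\inf_S\mathcal P_S(x).\tag{10}$$

Choosing $\nu=S$ in Eq. (6) and using Eq. (4) gives the bounds in (a) and (b), strictly unless $S=\mu$. For $S=\mu$ and $x\le x_*$, Eq. (8) gives

$$\mathcal E(\nu)\le L\,(1+2H/x_*)\le L\,(1+H/x)^2,$$

which proves equality in (a). Equality in (b) for $p\le1/m$ follows directly from Eq. (8). For $x>x_*$ or $p>1/m$, the trial measure in Eq. (9) makes the corresponding inequality strict. Part (c) is proved in Appendix C.

The rate $x^2/2L$ is that of the constant fluctuation $h\equiv x$, which produces the same error for every pulse. Below threshold, no burst is a cheaper way to spoil the beta pulse than this uniform voltage offset.

Above threshold, bursts do matter. For $1/f$ noise we can still minimize the moments exactly.

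**Result 3.** *Consider Gaussian noise with $\alpha=1$, with the limits taken as described below Eq. (5). For $1\le p\le2$ and $u=p/2$, the pulse $S_u$ minimizes $G_S(p)$, uniquely if $p<2$. The minimum is*

$$W(u)=uc-\ln B(u,u)+\frac1u\int_0^u\ln\frac\pi{\sin\pi v}\,dv.\tag{11}$$

*We have $G_\mu(p)=\infty$ for $p>1$, and $G_S(p)=\infty$ for every pulse if $p>2$. The pulse $\mu$ maximizes $I_S(x)$ if and only if $x\le L$.*

The proof is in Appendix B. Together with Result 2(b), this determines an optimal pulse for every $p$ at which the exponent can be finite:

$$S_{\rm opt}(\tau)\propto[\tau(1-\tau)]^{\max(1,p)/2-1},\qquad0<p\le2.\tag{12}$$

In Ref. [6] the beta parameter is fixed by the spectrum. In Eq. (12) the spectrum is fixed, and the parameter is set by the order of the moment. Against $S_{p/2}$, the noise has a one-parameter family of equally harmful bursts, which move across the pulse. A suitable mixture of these bursts amplifies every instant equally, so no redistribution of the pulse area helps.

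*Numerical estimates.—*We use the parameters of Ref. [6]: $\varkappa=80\ \mathrm V^{-1}$, noise variance $1\ \mathrm{mV}^2$, $f_{\min}=10$ kHz and $T=10$ ns. For $\alpha=1.4$, they give $m\approx0.646$, $\sigma\approx0.078$ and $x_*\approx47$. The factor in Eq. (10) is then below $1.03$ for all $x\le\ln2$. Within the model (2), no pulse lowers the failure probability by more than 3% anywhere in this range.

For $\alpha=1$, the threshold is an over-rotation by the factor $e^L=4e^{-C}/\theta$. This is about $3600$ at $T=10$ ns and about $36$ at $T=1\ \mu$s. The change of optimal shape therefore concerns only very rare events. It affects the tail exponent of the infidelity only for weak partial swaps, with $k<\delta/(e^L-1)$.

*Comparison with weakly correlated noise.—*For $0<\alpha<1$, the high-frequency cutoff controls the tails at every tolerance. We use the fluctuator auto-correlation of Ref. [6] with $f_{\min}=0$, normalized to unit variance:

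$$r(\tau)=(1-\alpha)\int_0^1\gamma^{-\alpha}e^{-\gamma N\tau}d\gamma,\qquad e^{-N\tau}\le r(\tau)\le\min\{1,(N\tau)^{\alpha-1}\}.\tag{13}$$

**Result 4.** *Consider Gaussian noise with the kernel (13). Fix $x>0$ and $0<u\le1$, and let $N\to\infty$ after the weak-noise limit. Then*

$$I_{S_u}(x)\sim\tfrac12u^2\ln^2N,\qquad\sup_SI_S(x)\sim\tfrac12\ln^2N.\tag{14}$$

For the upper bounds, let $\nu$ in Eq. (6) be $S$ conditioned on an interval of length $\ell=1/\lceil N\ln N\rceil$. Then $\mathcal E(\nu)\ge e^{-N\ell}\to1$. Some such interval has mass at least $\ell$, which gives $H\le-\ln\ell$. For $S_u$, the interval $[0,\ell]$ gives $H=-u\ln\ell+O(1)$.

For the lower bound, fix $\eta\in(0,1)$ and suppose that $\|h\|\le b=(1-\eta)u\ln N$. Since $r(0)=1$, we have $|h|\le b$. If the set $A=\{h>x/2\}$ is nonempty, Eq. (13) bounds the energy of the uniform measure on $A$ by $(2/\alpha)(N|A|)^{\alpha-1}$. By Eq. (7), this energy is at least $x^2/4b^2$. Hence $|A|\le N^{-1+o(1)}$, uniformly in $h$. Since $S_u(A)=O(|A|^u)$,

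$$\int e^h\,dS_u\le e^{x/2}+N^{-\eta u+o(1)}<e^x$$

for large $N$. Thus $I_{S_u}(x)\ge b^2/2$, which proves Eq. (14).

The square pulse is therefore asymptotically optimal, while $\mu$ attains the fraction $(1-\alpha/2)^2$ of the best exponent. Linearization would predict an exponent growing as $T^{1-\alpha}$ at fixed $f_{\max}$. With the exponential response it grows only as $\ln^2T$.

*Conclusions.—*In the Gaussian short-pulse model with $1\le\alpha<2$, the variance-optimal exchange pulse also has the best failure exponent up to the tolerance $x_*$. For $\alpha=1$ it loses this property exactly at $x_*$, and the high moments select flatter beta pulses. For $\alpha<1$ and large bandwidth, its singular ends are harmful at every fixed tolerance. We have not determined the maximizer of $I_S(x)$ for $x>x_*$, or the minimizer of $G_S(p)$ for $\alpha>1$ and $p>1/m$. Noise dominated by a few strong fluctuators has non-Gaussian tails and is not covered by these results.

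## Appendix A. Sharp entropy inequality for $1<\alpha<2$

We use the coordinate $y=\ln[\tau/(1-\tau)]$ and put $F_0(y)=1/[2\cosh(y/2)]$. Then

$$|\tau-\tau'|=\left|2\sinh\tfrac{y-y'}2\right|F_0(y)F_0(y'),\qquad dS_u=\beta_u(y)\,dy,\qquad\beta_u=\frac{F_0^{2u}}{B(u,u)}.\tag{A1}$$

*Transport estimate.—*The following step adapts the Jensen-inequality method developed for one-dimensional Keller–Segel models [13] to a hyperbolic kernel.

Let $\Pi(y,y')=|2\sinh\frac{y-y'}2|^s g(y)g(y')$ be a probability density, where $0\le s<1$ and $g$ is smooth and positive. Suppose that its marginal $\rho$ is smooth, lies between two positive multiples of $e^{-u|y|}$, and satisfies

$$\mathrm{p.v.}\!\int\coth\tfrac{y-y'}2\,\Pi(y,y')\,dy'=-\rho'(y)/u.\tag{A2}$$

Let $\widetilde\rho$ be a continuous probability density that lies between two positive multiples of $\rho$. Let $Q$ be the increasing map that carries $\rho$ to $\widetilde\rho$, so that $\widetilde\rho(Q)\,Q'=\rho$. Comparing tails shows that $Q(y)-y$ is bounded, and hence so is $\ln Q'$. We claim that

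$$\iint Z\,\Pi\ge\frac1u\int\rho\ln Q',\qquad Z(y,y')=\ln\frac{\sinh\frac12[Q(y)-Q(y')]}{\sinh\frac12(y-y')}.\tag{A3}$$

The function $t\mapsto\ln\sinh e^t$ is convex, because $z\coth z$ increases for $z>0$. Its tangent-line bound, followed by Jensen's inequality for the logarithm, gives

$$Z\ge\tfrac{y-y'}2\coth\tfrac{y-y'}2\,\ln\frac{Q(y)-Q(y')}{y-y'}\ge\tfrac12\coth\tfrac{y-y'}2\int_{y'}^y\ln Q'.$$

Hence $\iint Z\,\Pi\ge\int\omega\ln Q'$, where

$$\omega(z)=\iint_{y'<z<y}\coth\tfrac{y-y'}2\,\Pi(y,y')\,dy\,dy'.$$

This function is integrable because $\rho$ has a finite first moment. For smooth $\psi$ with compact support, symmetry and Eq. (A2) give

$$\int\omega\psi'=\frac12\iint\coth\tfrac{y-y'}2\,[\psi(y)-\psi(y')]\,\Pi=\frac1u\int\rho\,\psi'.$$

Thus $\omega-\rho/u$ is an integrable constant. It vanishes, and Eq. (A3) follows.

*Reverse integral inequality.—*Let $0<s<1$, $u=(1-s)/2$ and $B=B(u,u)$. In the new coordinate, Eq. (3) reads

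$$\int\left|2\sinh\tfrac{y-y'}2\right|^sF_0(y')\,dy'=mB\,F_0(y)^{-s}.\tag{A4}$$

Differentiating this convolution through $F_0$ gives

$$\int|\tau-\tau'|^s(2\tau'-1)\,d\mu(\tau')=-sm\,(2\tau-1).$$

This is the relation $\hat r(\phi\mu)=m\phi$ used in Eq. (9). The case $s=0$ follows by taking the limit.

By Eq. (A4), the density

$$\Pi=\frac1{mB^2}\left|2\sinh\tfrac{y-y'}2\right|^sF_0(y)F_0(y')$$

has marginal $\beta_u$. Differentiating Eq. (A4) through the kernel shows that the left side of Eq. (A2) is $\beta_u\tanh(y/2)=-\beta_u'/u$. So Eq. (A3) applies.

Let $f$ be continuous and positive on $[0,1]$. We claim that

$$\iint|\tau-\tau'|^sf(\tau)f(\tau')\,d\mu\,d\mu\ge m\left(\int f^{1-s}d\mu\right)^{2/(1-s)}.\tag{A5}$$

This is a weighted relative of the reverse Hardy–Littlewood–Sobolev inequality [14], with equality for constant $f$.

Normalize $\int f^{2u}d\mu=1$, and let $Q$ carry $\beta_u$ to $f^{2u}\beta_u$. The function $F=fF_0$ then satisfies $F(Q)\,Q'=F_0\,(Q')^{-s/2u}$. After changing variables by $Q$, the left side of Eq. (A5) becomes

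$$m\iint\exp\left\{s\left[Z-\frac{\ln Q'(y)+\ln Q'(y')}{2u}\right]\right\}\Pi.$$

By Eq. (A3), the exponent has a nonnegative mean under $\Pi$. Jensen's inequality proves Eq. (A5).

*Exponential inequality.—*Put $X_0=\int X\,d\mu$ and $Y=X-X_0$. Since $\hat r\mu=L$, the process $Y$ has covariance $r-L$ and is independent of $X_0$. For $\alpha=1$, this splitting appears in Ref. [9]. Let $\mathcal H_0$ be the Cameron–Martin space of $Y$. Each $h\in\mathcal H_0$ is continuous and has $\int h\,d\mu=0$. We show that

$$\ln\int e^h\,d\mu\le\frac m2\|h\|^2,\qquad h\in\mathcal H_0.\tag{A6}$$

For a probability measure $\nu$, write $D(\nu)=m^{-1}\iint|\tau-\tau'|^sd\nu\,d\nu$. Then $\mathcal E(\nu)-L=(m/s)[1-D(\nu)]$. With $\lambda^2=m\|h\|^2/s$, we obtain

$$\left|\int h\,d\nu\right|\le\lambda\sqrt{1-D(\nu)}.$$

In particular, $|h|\le\lambda$. Define

$$a=\frac1s-1,\qquad b=\frac1s+1,\qquad A=\sqrt{b^2+\lambda^2},\qquad g=\frac{A-h}b>0.$$

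The Cauchy–Schwarz inequality gives $\int h\,d\nu+b\sqrt{D(\nu)}\le A$, that is, $\int g\,d\nu\ge\sqrt{D(\nu)}$. By homogeneity and Eq. (A5),

$$\int gf\,d\mu\ge\left(\int f^{1-s}d\mu\right)^{1/(1-s)}.$$

Choose $f=g^{-1/s}$. Both integrals then equal $M=\int g^{-a}d\mu$. Hence $M\ge M^{1/(1-s)}$, and so $M\le1$.

Next, for all $z>0$,

$$e^{b(1-z)}\le1+\frac{b^2}{a(a+1)}(z^{-a}-1)+bs\,(z-1).$$

Indeed, the two sides have the same value and slope at $z=1$, and their second derivatives satisfy $b^2e^{b(1-z)}\le b^2z^{-b}$. Now set $z=g$ and integrate. Since $h=A-b+b(1-g)$, $\int g\,d\mu=A/b$ and $M\le1$,

$$\int e^hd\mu\le e^{A-b}\,[1+s(A-b)]\le e^{(1+s)(A-b)}\le e^{s\lambda^2/2}.$$

The last step uses $A-b\le\lambda^2/2b$ and $1+s=bs$. This proves Eq. (A6).

Finally, take $h=\hat r(\nu-\mu)/m$. It belongs to $\mathcal H_0$ and satisfies $\int h\,d\nu=m\|h\|^2=[\mathcal E(\nu)-L]/m$. Equations (7) and (A6) give

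$$H(\nu|\mu)\ge\int h\,d\nu-\ln\int e^hd\mu\ge\frac{\mathcal E(\nu)-L}{2m},$$

which is Eq. (8).

## Appendix B. Optimal pulse shapes for $1/f$ noise

*Worst fluctuations for a beta pulse.—*Let $\alpha=1$ and $1/2\le u<1$. Suppose that $d\nu/dS_u$ is continuous and positive on $[0,1]$, and let $\rho$ be the density of $\nu$ in the coordinate $y$. The factors $F_0$ from Eq. (A1) cancel, leaving

$$u\mathcal E(\nu)-H(\nu|S_u)=uc-\ln B(u,u)+\mathcal J(\rho),\tag{B1}$$

$$\mathcal J(\rho)=-u\iint\ln\left|2\sinh\tfrac{y-y'}2\right|\rho(y)\rho(y')\,dy\,dy'-\int\rho\ln\rho.$$

The functional $\mathcal J$ is invariant under translations. We show that it is maximized by Lamperti's distribution [15], whose density and characteristic function are

$$\rho_u(y)=\frac{\sin\pi u}{2\pi(\cosh uy+\cos\pi u)},\qquad\widehat\rho_u(\xi)=\frac{\sinh\pi\xi}{u\sinh(\pi\xi/u)}.\tag{B2}$$

Its potential $U=\ln|2\sinh(\cdot/2)|*\rho_u$ satisfies

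$$2uU(y)=\ln(2\cosh uy+2\cos\pi u)=\ln\frac{\sin\pi u}{\pi\rho_u(y)}.\tag{B3}$$

To verify this, write the middle expression as $\sum_\pm\ln\{2\cosh[u(y\pm i\pi)/2]\}$. The distributional second derivatives of $\ln|2\sinh(y/2)|$ and $\ln\cosh(uy/2)$ have Fourier transforms $\pi\xi\coth\pi\xi$ and $\pi\xi/\sinh(\pi\xi/u)$. The shifts by $\pm i\pi$ are allowed because $u<1$. The second derivatives of the first two expressions in Eq. (B3) therefore have the same transform, $2\pi\xi\cosh(\pi\xi)/\sinh(\pi\xi/u)$. Both expressions are $u|y|+o(1)$ at infinity, so they agree.

Differentiating Eq. (B3) gives Eq. (A2) for $\Pi=\rho_u\otimes\rho_u$. If $Q$ carries $\rho_u$ to $\rho$, then Eq. (A3) yields

$$\mathcal J(\rho)-\mathcal J(\rho_u)=-u\iint Z\,\Pi+\int\rho_u\ln Q'\le0.$$

By Eq. (B3), $\mathcal J(\rho_u)=u\int U\rho_u+\ln(\pi/\sin\pi u)$. The substitution $e^{uy}=\sin(\pi v)/\sin\pi(u-v)$, with $0<v<u$, gives

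$$\rho_u\,dy=\frac{dv}u,\qquad e^{2uU}=\frac{\sin^2\pi u}{\sin\pi v\,\sin\pi(u-v)}.$$

Hence $\mathcal J(\rho_u)=u^{-1}\int_0^u\ln(\pi/\sin\pi v)\,dv$, and

$$u\mathcal E(\nu)-H(\nu|S_u)\le W(u).\tag{B4}$$

Any $\nu$ of finite relative entropy can be approximated, weakly and in entropy, by measures with continuous positive densities relative to $S_u$. Since $\mathcal E$ is lower semicontinuous, Eq. (B4) holds for all such $\nu$. Equality holds for every translate $d\nu_t=\rho_u(y-t)\,dy$. Therefore $G_{S_u}(2u)=W(u)$.

Since $W(1/2)=L/2$, this includes Eq. (8) at $\alpha=1$. For a fixed weight, Eq. (B4) is dual to a weighted Onofri inequality; see Ref. [16] for related inequalities. It remains to optimize the weight.

*Comparison with all other pulses.—*We first show that $S_u$ is a mixture of the measures $\nu_t$. We have

$$\widehat\beta_u(\xi)=\frac{|\Gamma(u+i\xi)|^2}{\Gamma(u)^2},\qquad\widehat\rho_u(\xi)=\frac{|\Gamma(1+i\xi/u)|^2}{|\Gamma(1+i\xi)|^2}.$$

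Malmstén's formula for $\ln\Gamma$ implies, for $a>0$,

$$\ln\frac{|\Gamma(a+i\xi)|^2}{\Gamma(a)^2}=2\int_0^\infty(\cos\xi v-1)\frac{e^{-av}}{v(1-e^{-v})}\,dv.$$

Applying it three times gives

$$\ln\frac{\widehat\beta_u(\xi)}{\widehat\rho_u(\xi)}=2\int_0^\infty(\cos\xi v-1)\frac{e^{-v}-e^{-2uv}}{v(1-e^{-v})(1-e^{-uv})}\,dv.\tag{B5}$$

For $u>1/2$ the last fraction is positive. By the Lévy–Khintchine formula, $\widehat\beta_u/\widehat\rho_u$ is then the characteristic function of a probability law $\Lambda_u$. This law has full support, because its Lévy density is everywhere positive. We obtain $\beta_u=\rho_u*\Lambda_u$. In terms of $f_t=d\nu_t/dS_u=\rho_u(y-t)/\beta_u(y)$, this says that

$$\int f_t(\tau)\,d\Lambda_u(t)=1\qquad\text{for all }0<\tau<1.\tag{B6}$$

Let $S$ be any pulse. An atom would give $G_S=\infty$, so we may assume that $S$ has none. Put $\Psi(t)=\int f_t\,dS$ and $\nu=f_tS/\Psi(t)$. By Eqs. (A1) and (B3), $\ln f_t$ is bounded and differs from $2u\,\hat r\nu_t$ by a constant. The inequality $\mathcal E(\nu-\nu_t)\ge0$ therefore gives

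$$u\mathcal E(\nu)\ge u\mathcal E(\nu_t)+\int\ln f_t\,d(\nu-\nu_t)=W(u)+\int\ln f_t\,d\nu.$$

Subtracting $H(\nu|S)=\int\ln f_t\,d\nu-\ln\Psi(t)$, we find

$$G_S(2u)\ge W(u)+\ln\Psi(t)\qquad\text{for every }t.$$

Equation (B6) implies $\int\Psi\,d\Lambda_u=1$. Hence $G_S(2u)\ge W(u)$.

If equality holds, then $\Psi\le1$. Since $\Psi$ is continuous and $\Lambda_u$ has full support, $\Psi\equiv1$. In the coordinate $y$, this reads $\rho_u*(S/\beta_u)=1$. It follows that $S/\beta_u$ has uniformly bounded mass on unit intervals, so it is tempered. Because $\widehat\rho_u$ is smooth and has no zeros, $S/\beta_u$ is Lebesgue measure. Thus $S=S_u$.

This settles $1<p<2$. The case $p=1$ is contained in Result 2(b).

*Case of $p\ge2$.—*For every pulse, $G_S(2)\ge G_S(2u)\ge W(u)$, and $W(u)\to W(1)=c+\ln2\pi$ as $u\to1$. Conversely, if $H(\nu|S_1)<\infty$, then $\ln[\tau(1-\tau)]$ is $\nu$-integrable by the entropy inequality in Eq. (7). Hence $H(\nu|S_u)\to H(\nu|S_1)$, and Eq. (B4) gives $G_{S_1}(2)\le W(1)$.

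Conditioning $S$ on an interval $A$ of length $\ell$ in Eq. (6) gives

$$G_S(p)\ge\tfrac p2(c-\ln\ell)+\ln S(A).$$

For $\ell=1/j$, some interval has $S(A)\ge\ell$. Letting $j\to\infty$ shows that $G_S(p)=\infty$ for $p>2$. Since $\mu([0,\ell])\sim(2/\pi)\sqrt\ell$, we also have $G_\mu(p)=\infty$ for $p>1$.

*Failure exponent above threshold.—*Let $x>L$. At $u=1/2$, the translates $\nu_t$ satisfy $\mathcal E(\nu_t)=L+2H(\nu_t|\mu)$, and their entropies take every value in $[0,\infty)$. Choosing $H=x-L$ in Eq. (6) gives $I_\mu(x)\le x-L/2$.

On the other hand, $(x+H)^2/2\mathcal E\ge p(x+H)-p^2\mathcal E/2$. With $p=2u$, this implies

$$I_{S_u}(x)\ge2u\,[x-W(u)].$$

Equation (11) gives $W(1/2)=L/2$ and $W'(1/2)=L$. At $u=1/2$, the right side therefore has value $x-L/2$ and derivative $2(x-L)>0$. So $S_u$ is strictly better than $\mu$ for $u$ slightly above $1/2$. Together with Result 2(a), this completes the proof of Result 3.

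## Appendix C. Failure probability at finite noise strength

Let $1<\alpha<2$, and use the independent variables $X_0$ and $Y$ of Appendix A. For every pulse,

$$\ln K=\sqrt\varepsilon X_0+\Delta_S(Y),\qquad\Delta_S(Y)=\ln\int e^{\sqrt\varepsilon Y}dS.$$

The first term is a centered Gaussian of variance $\sigma^2$. Shifting such a variable cannot increase its probability of lying in $[-x,x]$. Conditioning on $Y$ thus gives

$$\mathcal P_S(x)\ge\operatorname{erfc}\frac{x}{\sqrt2\,\sigma}\qquad\text{for every }S.\tag{C1}$$

For $S=\mu$, Jensen's inequality gives $\Delta_\mu\ge0$. The standard normal tail function is log-concave, and its logarithmic derivative at $t\ge0$ is at least $-(t+1)$. Conditioning on $Y$ again, we obtain

$$\mathcal P_\mu(x)\le\big\langle e^{n\Delta_\mu}\big\rangle\operatorname{erfc}\frac{x}{\sqrt2\,\sigma},\qquad n=\frac{x+\sigma}{\sigma^2}.\tag{C2}$$

Put $z=n\varepsilon m=(x+\sigma)/x_*<1$. For $h\in\mathcal H_0$, Hölder's inequality with exponents $1/(1-z)$ and $1/z$, followed by Eq. (A6), gives

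$$n\Delta_\mu(Y+h)\le n(1-z)\ln\int e^{\sqrt\varepsilon Y/(1-z)}d\mu+\tfrac12\|h\|^2.\tag{C3}$$

We now use the dual form of Talagrand's Gaussian transport inequality [17]. If $\xi$ is a standard Gaussian vector in $\mathbb R^d$, and Lipschitz functions $F_1,F_2$ satisfy $F_1(a+b)\le F_2(a)+\frac12|b|^2$ for all $a,b\in\mathbb R^d$, then $\ln\langle e^{F_1(\xi)}\rangle\le\langle F_2(\xi)\rangle$.

Apply this to Eq. (C3), with $Y$ replaced by a partial sum of its expansion in an orthonormal basis of $\mathcal H_0$. The pointwise variance of such a sum is at most $r(0)-L=m/s$. By Jensen's inequality, the mean of the first term on the right of Eq. (C3) is at most

$$n(1-z)\,\frac{\varepsilon m}{2s(1-z)^2}=\frac z{2s(1-z)}.$$

The partial sums converge uniformly to $Y$ almost surely. Fatou's lemma then gives $\ln\langle e^{n\Delta_\mu}\rangle\le z/[2s(1-z)]$. Combining this with Eqs. (C1) and (C2) proves Eq. (10).
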